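# SHARP BOUNDS ON THE LOSS OF SUCCESS-RUN STRATEGIES FOR BANDIT PROBLEMS WITH BETA AND ARBITRARY PRIOR DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infinitely many Bernoulli arms, whose parameters are drawn independently from a known prior, are available for a known number $n$ of trials. Let $\rho_n$ be the ratio of the expected numbers of failures, each increased by one, of the best non-recalling $m$-run strategy and of an optimal strategy. We prove that $\rho_n\le e$ for every beta prior and every $n$. For an arbitrary prior, the geometric mean of $\rho_1,\dots,\rho_N$ with logarithmic weights is at most $e$, and $\rho_n\le(1+o(1))\ln n/\ln\ln n$ uniformly in the prior. All three bounds are sharp. They remain sharp when run strategies are replaced by all strategies that disregard what an arm yields after its $k$-th failure, for any fixed $k$. The main tool is a lower bound on the expected number of failures that holds for every strategy, prior and horizon.

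*Key words and phrases:* Bandit problems, infinitely many arms, beta prior, non-recalling $m$-run strategy, $k$-failure strategy, two-target algorithm, moment inequality.

## 1. Introduction

In a bandit problem with infinitely many Bernoulli arms, the success probabilities of the arms are independent draws from a distribution $F$. At each of $n$ trials one may use an arm that has been tried before or take a new one. The aim is to make the expected number of failures small, and we write $R_n$ for its least possible value.

Herschkorn *et al.* (1996) treated the long-run version of this problem. For a finite horizon, Berry *et al.* (1997) introduced strategies that judge an arm by its first run of successes. Lin and Shiau (2000) studied these strategies and the $k$-failure strategies when $F$ is $beta(a,b)$. With $c=\Gamma(a+b)/\Gamma(a)$, they found a non-recalling run strategy whose failure rate is asymptotically at most $(1+b)(cn)^{-1/(1+b)}$. Hung (2012) considered the limiting failure rates of run strategies under general priors, and Wang *et al.* (2008) obtained rates up to logarithmic factors for priors with polynomial tails. The two-target algorithm of Bonald and Proutière (2013) and the confidence bound algorithm of Chan and Hu (2018) then determined the optimal constant for densities that behave like a power at 1. For $beta(a,b)$ their result is

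$$R_n\sim\{\Gamma(b+2)\,n^b/c\}^{1/(b+1)}\qquad(n\to\infty).\tag{1.1}$$

Formula (1.1) concerns one fixed prior with a polynomial tail and a horizon tending to infinity. It does not say how much can be gained over a run strategy at a given horizon, or under other priors. We answer both questions, to our knowledge for the first time. Let $U_n$ be the expected number of failures of the best non-recalling run strategy, and put

$$\rho_n=\frac{U_n+1}{R_n+1}.$$

The added ones allow exact inequalities, and they are asymptotically immaterial when $R_n\to\infty$. We show that $\rho_n\le e$ for all beta priors and all $n$. For general priors $\rho_n$ can be asymptotically as large as $\ln n/\ln\ln n$, and no larger. Such horizons are rare, however. Under every prior, the logarithmically weighted geometric mean of $\rho_1,\dots,\rho_N$ is at most $e$.

Section 2 proves a lower bound for all strategies, deduces these three inequalities, and constructs priors showing that they are sharp. It also finds the asymptotically best performance attainable from the first $k$ failures of each arm. Section 3 tabulates the resulting constants for beta priors and relates them to the tables of Lin and Shiau (2000).

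## 2. Main results

Theorem 1 is a finite-horizon form, for arbitrary priors, of the lower bound of Bonald and Proutière (2013). Theorems 2, 3 and 4 limit the possible improvement on the strategy in Theorem 5 of Lin and Shiau (2000). Theorem 5 below treats a class that contains all their strategies, and Theorems 6, 7 and 8 show that Theorems 2, 3 and 4, respectively, are sharp. The only earlier bandit result used in a proof is (1.1), which enters Theorem 6.

Let $\theta$ have distribution $F$ and put $p=1-\theta$. We exclude the trivial case in which $\theta=0$ almost surely. Each arm carries an infinite sequence of outcomes, revealed one at a time as the arm is used. A strategy may depend on $F$ and $n$, may randomize, and may recall arms. Without loss of generality it takes new arms in the order $1,2,\dots$.

- The *non-recalling $m$-run strategy* discards each arm at its first failure, until some arm begins with $m$ successes. That arm is kept to the end. For $m=0$ the first arm is kept, and for $m\ge n$ this is the 1-failure strategy. The number $U_n$ is the minimum over $m\ge0$ of the expected number of failures.

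For $s>0$ define

$$\phi(s)=E\theta^s,\qquad h(s)=-\ln\phi(s),\qquad H(s)=h(s)+\ln(2s).$$

Set $\phi(0)=1$, $h(0)=0$ and $q(s)=\phi(s+1)/\phi(s)$. The function $h$ is nondecreasing, and it is concave by Hölder's inequality. Hence $q$ is nondecreasing. Define $0<\lambda_n\le\nu_n<\infty$ by

$$\frac{R_n+1}{n+1}=1-e^{-\lambda_n},\qquad \frac{U_n+1}{n+1}=1-e^{-\nu_n}.$$

Since $(1-e^{-x})/x$ decreases, $\rho_n\le\nu_n/\lambda_n$.

**THEOREM 1.** *Let $F$ and $n$ be arbitrary. If real numbers $r\in[1,n]$ and $z>0$ satisfy*

$$nE(\theta^r-z^r)^+\le rE(z^r-\theta^r)^+,\tag{2.1}$$

*then $R_n\ge n(1-z)$. Moreover, for $s=1$ and for every real $s\ge2$,*

$$\Big(\frac{n-R_n}{n+1}\Big)^s\le\frac{n\phi(s)}{2s},\qquad\text{that is,}\qquad s\lambda_n\ge H(s)-\ln n.\tag{2.2}$$

**PROOF.** For the first assertion we may assume $z\le1$. As in index arguments (Gittins (1989)), we consider one arm at a time. Fix a strategy and an arm. Let $\pi_j(x)$ be the probability that this arm is used more than $j$ times when its parameter is $x$, and put $t(x)=\sum_{j=0}^{n-1}\pi_j(x)$.

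Whether the arm is used more than $j$ times depends only on its first $j$ outcomes, the other arms and the randomization. Thus $\pi_j(x)$ is a nonnegative combination of the polynomials $x^l(1-x)^{j-l}$, $0\le l\le j$. It follows that $\pi_j(x)\ge(x/y)^j\pi_j(y)$ whenever $x\le z\le y\le1$. Both factors on the right are nonincreasing in $j$, so Chebyshev's sum inequality gives

$$t(x)\ge t(y)\,\frac1n\sum_{j=0}^{n-1}(x/y)^j\ge\gamma\,t(y)\,g(x/y),\tag{2.3}$$

where $\gamma=r/n$, $g(v)=(1-v^r)/\{r(1-v)\}$ and $g(1)=1$.

The function $\psi(w)=\ln g(e^w)$ is convex, because for $w\ne0$

$$4\psi''(w)=\frac1{\sinh^2(w/2)}-\frac{r^2}{\sinh^2(rw/2)}\ge0.$$

Comparing two increments of $\psi$ over intervals of length $\ln(y/z)$, we obtain $g(x/z)/g(x/y)\le g(y/z)$. By continuity this also holds for $x=0$. Let $\mu=\max_{z\le y\le1}t(y)/g(y/z)$. Then (2.3) yields

$$t(y)\le\mu\,g(y/z)\quad(y\ge z),\qquad t(x)\ge\gamma\mu\,g(x/z)\quad(x\le z).$$

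With $Y=(\theta/z)^r$ we have $(\theta-z)g(\theta/z)=z(Y-1)/r$. Hence, by (2.1),

$$E[t(\theta)(\theta-z)]\le\frac{\mu z}{r}\,E[(Y-1)^+-\gamma(1-Y)^+]\le0.$$

So the expected number of successes from this arm is at most $z$ times its expected number of trials. Summing over the arms proves the first assertion.

For (2.2) we use a quadratic majorant, as in Scarf (1958). Completing the square shows that, for $0<\gamma\le1$,

$$(Y-1)^+-\gamma(1-Y)^+=\max\{Y-1,\gamma(Y-1)\}\le\frac{1+\gamma}{4}Y^2-\frac{\gamma}{1+\gamma}.$$

Thus (2.1) holds if $z$ is chosen so that $EY^2=4\gamma/(1+\gamma)^2$. Taking $r=s/2$, we get for $2\le s\le2n$

$$\Big(1-\frac{R_n}{n}\Big)^s\le\phi(s)\,\frac{n}{2s}\Big(1+\frac{s}{2n}\Big)^2.\tag{2.4}$$

The multiplier of $\phi(s)$ equals 1 at $s=2n$ and is never less than 1. Since $\phi(s)^{1/s}$ is nondecreasing, (2.4) also holds for $s>2n$. Dividing by $(1+1/n)^s$, which is at least $(1+s/(2n))^2$, gives (2.2) for $s\ge2$.

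Finally, trial $j$ uses one of the first $j$ arms, so it succeeds with probability at most $j\phi(1)$. Hence $n-R_n\le\phi(1)n(n+1)/2$, which is (2.2) for $s=1$. ∎

Condition (2.1) holds with $z=1-\zeta$, $0<\zeta<1$, whenever $nE(\zeta-p)^+\le(1-\zeta)^r-\phi(r)$. For a beta prior, $E(\zeta-p)^+\sim c\zeta^{b+1}/\Gamma(b+2)$ as $\zeta\to0$. Letting $n\to\infty$ and then $r\to\infty$ therefore recovers the lower bound in (1.1), with its constant.

The same moments bound the performance of run strategies.

**LEMMA 1.** *For every integer $m\ge0$ and every real $s>0$,*

$$e^{-\nu_n}\ge q(m)\Big(1-\frac1{(n+1)\phi(m)}\Big),\tag{2.5}$$

$$\frac{U_n+1}{n+1}\le1-q(s)+\frac1{n\phi(s)}.\tag{2.6}$$

**PROOF.** Let the non-recalling $m$-run strategy continue indefinitely. The number $J$ of discarded arms has mean $1/\phi(m)-1$. Up to the completion of the run, all but $J$ trials are successes. Given the history at that moment, each later trial succeeds with probability $q(m)\le1$. Hence $n-U_n\ge q(m)(n-EJ)$, which is (2.5).

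Now take $m=\lceil s\rceil$. Then $q(m)\ge q(s)$ and $\phi(m)\ge\phi(s+1)=q(s)\phi(s)$. The bracket in (2.5) may be replaced by its positive part, so $e^{-\nu_n}\ge q(s)-1/\{(n+1)\phi(s)\}$. This implies (2.6). ∎

**THEOREM 2.** *If $F$ is a $beta(a,b)$ distribution with $a,b>0$, then $\rho_n\le e$ for every $n\ge1$. The same holds for every $F$ such that $q(s)^s$ is nonincreasing in $s>0$.*

**PROOF.** For a beta prior,

$$-s\ln q(s)=\frac{s}{a+s}\cdot(a+s)\ln\Big(1+\frac b{a+s}\Big)$$

is a product of two positive increasing functions. It therefore suffices to prove the second assertion.

Put $f(x)=e(1-e^{-x/e})$. We must show that $(U_n+1)/(n+1)\le f(e\lambda_n)$, so we may assume $f(e\lambda_n)<1$. Then $e^{-\lambda_n}>1-1/e$, which implies both $\lambda_n<1/2$ and $e^{-\lambda_n}>1/2$.

The function $H$ increases continuously from $-\infty$ to $\infty$. Choose $s$ with $H(s)=\ln n$, that is, $n\phi(s)=2s$, and put $y=-\ln q(s)$. By (2.2),

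$$1>2\lambda_n\ge H(2)-H(s).$$

If $es<2$, the right side would be at least $\ln(2/s)>1$. Hence $es\ge2$, and (2.2) applies at $es$.

For $t\ge s$, concavity and the hypothesis give $h'(t)\ge-\ln q(t)\ge sy/t$. Therefore

$$es\lambda_n\ge H(es)-H(s)=1+\int_s^{es}h'(t)\,dt\ge1+sy,$$

so $e\lambda_n\ge y+1/s$. Also $f(y)\ge1-e^{-y}$, and $f'\ge e^{-\lambda_n}>1/2$ on $[0,e\lambda_n]$. Thus

$$f(e\lambda_n)\ge1-e^{-y}+\frac1{2s}=1-q(s)+\frac1{n\phi(s)},$$

and (2.6) completes the proof. ∎

For an arbitrary prior the constant $e$ survives on average. The weights

$$w_{n,N}=\frac{\ln(1+1/n)}{\ln(N+1)},\qquad1\le n\le N,$$

sum to one. Write $\ln^+x=\max(\ln x,0)$.

**THEOREM 3.** *For every $F$, every $N\ge1$ and every $K\ge1$,*

$$\sum_{n=1}^Nw_{n,N}\ln^+(\rho_n/K)\le\frac1K.\tag{2.7}$$

*In particular, $\prod_{n\le N}\rho_n^{\,w_{n,N}}\le e$ and $\liminf_n\rho_n\le e$. The horizons $n\le N$ with $\rho_n\ge K$ have total weight at most $e/K$.*

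The right side of (2.7) is the value that the left side would have if $\ln\rho_n$ had the standard exponential distribution. The proof amounts to comparing $\inf_{t>0}S(x+t)/t$ with $S'(x)$ for a convex function $S$. Comparisons of this kind, with the constant $e$, appear in Hayman and Stewart (1954). We prove the integrated form that we need directly.

**PROOF.** Put $L_0=0$, $L_m=H(m)$ for $m\ge1$, and $d_m=L_{m+1}-L_m$. Then

$$d_0=\ln2-\ln q(0),\qquad d_m=\ln(1+1/m)-\ln q(m)\quad(m\ge1).$$

The $d_m$ are positive and nonincreasing, and $L_m\to\infty$.

If $L_m\le\ln(n+1)$, then $\nu_n\le d_m$. Indeed, for $m=0$ the bracket in (2.5) is at least $1/2$. For $m\ge1$ we have $(n+1)\phi(m)\ge2m\ge m+1$, so the bracket is at least $m/(m+1)$.

Define the nondecreasing function $\sigma(x)=1/d_m$ for $L_m\le x<L_{m+1}$, and put $S(y)=\int_0^y\sigma$. Then $S(L_m)=m$. For $\ln n\le x<\ln(n+1)$ we have

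$$\sigma(x)\le1/\nu_n,\qquad\lambda_nS(y)\ge y-x\quad\text{for all }y\ge0.\tag{2.8}$$

The first inequality was just proved. The second is trivial at $y=0$, follows from (2.2) at $y=L_1,L_2,\dots$, and extends to all $y$ by linear interpolation.

Let $L=\ln(N+1)$. For $v>0$, let $\Lambda(v)$ be the length of the initial interval $\{x\in[0,L):\sigma(x)\le v\}$, and put

$$\bar\Lambda(v)=\Lambda(v)-\frac{S(\Lambda(v))}{v}=\int_0^L\Big(1-\frac{\sigma(x)}v\Big)^+dx.$$

Since $\rho_n\le\nu_n/\lambda_n$,

$$\ln^+(\rho_n/K)\le\int_0^\infty\mathbf 1\{K/\nu_n<v<1/\lambda_n\}\,\frac{dv}v.$$

Suppose that $n\le N$, that $\ln n\le x<\ln(n+1)$, and that this indicator equals one. The first part of (2.8) gives $x\le\Lambda(v/K)$. The second part, with $y=\Lambda(v)$, gives $x\ge\bar\Lambda(v)$. Integrating over $x\in[0,L)$, we obtain

$$\begin{aligned}
\sum_{n=1}^N\ln\Big(1+\frac1n\Big)\ln^+\frac{\rho_n}K
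&\le\int_0^\infty\big(\Lambda(v/K)-\bar\Lambda(v)\big)^+\frac{dv}v\\
&\le\int_0^L\!\!\int_0^\infty\Big[\mathbf 1\{K\sigma(x)\le v\}-\Big(1-\frac{\sigma(x)}v\Big)^+\Big]^+\frac{dv}v\,dx\\
&=\int_0^L\!\!\int_{K\sigma(x)}^\infty\frac{\sigma(x)}{v^2}\,dv\,dx=\frac LK.
\end{aligned}$$

This is (2.7). The case $K=1$ gives the bound on the geometric mean, and hence on the lower limit. The last assertion is trivial for $K\le e$, and otherwise follows from (2.7) with $K/e$ in place of $K$. ∎

**THEOREM 4.** *As $n\to\infty$,*

$$\sup_F\rho_n\le(1+o(1))\frac{\ln n}{\ln\ln n}.$$

**PROOF.** Put $\ell=\ln n$, $\kappa=\ln\ell-\ln\ln\ell$ and $\lambda=\lambda_n$. Note that $1-e^{-\lambda}\ge\lambda/(1+\lambda)$. If $\lambda\ge\ell^{-1/2}$, this already gives $\rho_n\le1+\sqrt\ell$.

Otherwise $s=\kappa/\lambda\ge2$ once $n$ exceeds an absolute constant, and (2.2) gives $h(s)\le\kappa+\ell-\ln(2s)$. By concavity of $h$,

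$$1-q(s)\le h(s+1)-h(s)\le\frac{h(s)}s\le\frac{\kappa+\ell}s.$$

Also $1/(n\phi(s))\le e^\kappa/(2s)$. Now (2.6) yields

$$\rho_n\le(1+\ell^{-1/2})\,\frac{\kappa+\ell+e^\kappa}{\kappa}\sim\frac{\ell}{\ln\ell}.\qquad∎$$

We shall prove sharpness for a class much wider than the run strategies.

- A strategy is *$k$-censored* if its choices never depend on the outcomes that an arm yields after its $k$-th failure. It may go on using such an arm, and it may recall arms freely.

The 1-failure, $m$-run, non-recalling $m$-run and $N$-learning strategies studied by Lin and Shiau (2000) are all 1-censored. The $k$-failure strategy is $k$-censored, and so is the two-target algorithm whose second target is checked at the $k$-th failure. Let $R_{n,k}$ be the least expected number of failures over $k$-censored strategies, and put $\rho_{n,k}=(R_{n,k}+1)/(R_n+1)$. Then $1\le\rho_{n,k}\le\rho_n$.

Let $X$ be the number of successes of an arm before its $k$-th failure, and put

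$$P_j=P(X\ge j),\qquad\bar p_j=E(p\mid X\ge j),\qquad M_n=\min_{j\ge0}\Big(\frac1{P_j}+n\bar p_j\Big).$$

**THEOREM 5.** *Suppose that 1 belongs to the support of $F$ and is not an atom. Then $R_{n,k}\sim M_n$ for each fixed $k$. Moreover $U_n\sim R_{n,1}$, so non-recalling run strategies are asymptotically optimal among 1-censored strategies.*

**PROOF.** Given the outcomes of an arm through its $k$-th failure, the mean of $p$ is $\hat p(X)$, where

$$\hat p(j)=E(p^{k+1}\theta^j)/E(p^k\theta^j).$$

The sequence $\hat p(j)$ is positive. It is nonincreasing because $p$ is a decreasing function of $\theta$, and it tends to 0 by the hypothesis on $F$. The sequences $\bar p_j$ and $P_j$ are likewise positive and nonincreasing, with limit 0. Hence $M_n\to\infty$ and $u=M_n/n\to0$.

Let $j_n$ be the least $j$ with $\hat p(j)<u$, so that $j_n\to\infty$. Put $Z=(u-\hat p(X))^+$. By the definition of $M_n$,

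$$EZ=P_{j_n}(u-\bar p_{j_n})=\max_jP_j(u-\bar p_j)=1/n.\tag{2.9}$$

In particular, $j_n$ attains the minimum defining $M_n$.

Fix $m\ge1$, take $n$ so large that $j_n\ge m$, and let $B$ be the event that the first $m$ outcomes of the arm are successes. Given $X=j$, the first $k-1$ failures are placed uniformly among the first $j+k-1$ outcomes. Therefore

$$P(B^c\mid X=j)\le\varepsilon_n:=mk/j_n\qquad(j\ge j_n),\tag{2.10}$$

and $\varepsilon_n\to0$.

*Upper bound.* We use two targets, following Bonald and Proutière (2013). Test the arms in turn. Discard an arm if it fails within its first $m$ trials, or if its $k$-th failure precedes its $j_n$-th success. Otherwise keep it to the end.

By (2.10), an arm is kept with probability at least $(1-\varepsilon_n)P_{j_n}$, and the kept arm has mean failure probability at most $\bar p_{j_n}/(1-\varepsilon_n)$. A test costs at most $1+k\phi(m)$ expected failures. By Wald's identity, the strategy has at most $(1+k\phi(m))M_n/(1-\varepsilon_n)$ expected failures. For $k=1$ it is the non-recalling $j_n$-run strategy.

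*Lower bound.* Take a $k$-censored strategy with $f$ expected failures, of which $f_1$ occur within the first $m$ trials of the arms. Let $T_i$ be the number of trials of arm $i$, and define $p_i,X_i,Z_i,B_i$ for that arm as above. Let $D_i$ be the event that arm $i$ would be used at least $m$ times if all its outcomes were replaced by successes. Both $D_i$ and $\{T_i\ge1\}$ are independent of the parameter and outcomes of arm $i$.

Put $A=\sum_iP(T_i\ge1)$ and $D=\sum_iP(D_i)$. On $D_i\cap B_i^c$ a failure is observed within the first $m$ trials of arm $i$. Hence

$$f\ge(1-\phi(1))A,\qquad f\ge f_1\ge(1-\phi(m))D.\tag{2.11}$$

Because the strategy is $k$-censored, $T_i$ depends on arm $i$ only through its outcomes up to its $k$-th failure. Thus

$$f-f_1=\sum_iE[(T_i-m)^+p_i]=\sum_iE[(T_i-m)^+\hat p(X_i)]\ge u(n-mA)-n\sum_iE[Z_i;\,T_i>m].$$

The event $\{T_i>m\}$ is contained in $D_i\cup(\{T_i\ge1\}\cap B_i^c)$. By (2.9) and (2.10), the term subtracted last is therefore at most $D+\varepsilon_nA$. Using (2.11), we conclude that

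$$M_n\le f-f_1+D+(mu+\varepsilon_n)A\le f\Big(\frac1{1-\phi(m)}+\frac{mu+\varepsilon_n}{1-\phi(1)}\Big).$$

In both bounds let $n\to\infty$ and then $m\to\infty$, so that $\phi(m)\to0$. ∎

**THEOREM 6.** *If $F$ is a $beta(a,b)$ distribution and $k$ is fixed, then*

$$\lim_{n\to\infty}\rho_{n,k}=C_k(b):=\Big\{\frac{(b+k)^b\,\Gamma(k)}{\Gamma(b+k)}\Big\}^{1/(b+1)},\qquad\lim_{n\to\infty}\rho_n=C_1(b).$$

*For each fixed $k$, $C_k(b)\to e$ as $b\to\infty$. Hence the constant in Theorem 2 cannot be lowered, even with $\rho_{n,k}$ in place of $\rho_n$.*

**PROOF.** Let $\beta$ denote the beta function. We have $\hat p(j)=(b+k)/(a+b+k+j)$ and

$$P(X=j)=\binom{j+k-1}{k-1}\frac{\beta(a+j,b+k)}{\beta(a,b)}\sim\frac{c\,\Gamma(b+k)}{\Gamma(k)\Gamma(b)}\,j^{-b-1}.$$

Summing the tails gives

$$P_j\sim\frac{c\,\Gamma(b+k)}{\Gamma(k)\Gamma(b+1)}\,j^{-b},\qquad\bar p_j\sim\frac{b(b+k)}{(b+1)j}.$$

The minimizing index $j_n$ tends to infinity, so these equivalents may be substituted in $M_n$. Minimization gives

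$$M_n\sim C_k(b)\{\Gamma(b+2)n^b/c\}^{1/(b+1)}.$$

The limits in $n$ follow from Theorem 5 and (1.1). The limit in $b$ follows from Stirling's formula. ∎

Our remaining two priors do not have polynomial tails, so (1.1) does not apply to them. We use instead a bare version of the threshold rule of Chan and Hu (2018). The chance that a sample mean never crosses a threshold plays a similar role in Bayati *et al.* (2020).

**LEMMA 2.** *For every $F$ and every $u\in(0,1)$, we have $R_n+1\le nu+1/E(1-p/u)^+$.*

**PROOF.** Use each arm until its proportion of failures exceeds $u$, and then discard it. Given $p$, the successive proportions form a reversed martingale with mean $p$. By the maximal inequality, the arm is ever discarded with probability at most $p/u$. The expected number of discarded arms is thus at most $1/E(1-p/u)^+-1$. An arm used $t$ times has at most $ut+1$ failures if it has been discarded, and at most $ut$ otherwise. Summing over the arms gives the bound. ∎

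We describe the priors through $\xi=-\ln\theta$, noting that $p\le\xi$ and that $p\sim\xi$ as $\xi\to0$. For $j\ge1$,

$$P(X\ge j\mid\theta)=\theta^j\sum_{l<k}\binom{j+l-1}{l}p^l,$$

and the binomial coefficient is at most $j^l$. Hence

$$e^{-j\xi}\le P(X\ge j\mid\xi)\le(1+j\xi)^ke^{-j\xi}.\tag{2.12}$$

Since $P_j$ and $\bar p_j$ are nonincreasing, we also have

$$M_n\ge\min(1/P_j,\;n\bar p_j)\qquad\text{for every }j.\tag{2.13}$$

**THEOREM 7.** *There is a prior $F$ such that, for every fixed $k\ge1$ and $K\ge1$,*

$$\limsup_{N\to\infty}\sum_{n=1}^Nw_{n,N}\ln^+(\rho_{n,k}/K)=\frac1K.$$

*The same holds with $\rho_n$ in place of $\rho_{n,k}$.*

**PROOF.** Let $W$ be the convex function on $(0,1]$ that interpolates $1/x$ linearly between the points $1/i!$, $i\ge1$. Let $\xi$ have distribution function $G(x)=e^{1-W(x)}$ on $(0,1]$. This prior satisfies the hypothesis of Theorem 5.

Put $\tau=(i+1)!$, $\eta=1/i!$ and $N=\lfloor e^\tau\rfloor$. All limits below are taken as $i\to\infty$. On $[\eta/(i+1),\eta]$ we have $W(x)=i!+\tau(1-x/\eta)$, and by convexity $W$ lies above this line elsewhere. Thus

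$$G(x)\le e^{-\tau(1-x/\eta)}\ \ (0<x\le\eta),\qquad G(y\eta)=e^{-\tau(1-y)+o(\tau)}\ \ \text{for fixed }y\in(0,1].\tag{2.14}$$

Fix $v\in(0,1)$ and $0<\delta<\min(v,1-v)/2$. Let $n=\lfloor(N+1)^v\rfloor$, so that $n\eta=e^{v\tau+o(\tau)}$. With $u=(1-v+2\delta)\eta$, (2.14) gives

$$E(1-p/u)^+\ge\delta\,G\big((1-v+\delta)\eta\big)=e^{-(v-\delta)\tau+o(\tau)}.$$

By Lemma 2,

$$R_n+1\le(1-v+2\delta+o(1))\,n\eta.\tag{2.15}$$

Next take $j=\lceil(1-\delta)\tau/\eta\rceil$. Since $\ln j=o(\tau)$ and $\xi\le1$, (2.12) shows that $P(X\ge j\mid\xi)=e^{-j\xi+o(\tau)}$ uniformly in $\xi$. For $0<y\le1$, integration by parts and (2.14) give

$$E[e^{-j\xi};\,\xi\le y\eta]\le(1+j)\sup_{x\le y\eta}e^{-jx}G(x)\le e^{-(1-\delta y)\tau+o(\tau)}.\tag{2.16}$$

We also have $e^{-j\xi}\le e^{-(1-\delta)\tau}$ for $\xi>\eta$, and $P_j\ge e^{-j\eta}G(\eta)$. Together with (2.16) for $y=1$, these show that

$$P_j=e^{-(1-\delta)\tau+o(\tau)}.$$

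In particular, $1/P_j\ge n$ for large $i$. Taking $y=1-\delta$ in (2.16) gives

$$P\big(\xi\le(1-\delta)\eta\mid X\ge j\big)\le e^{-\delta^2\tau+o(\tau)}\to0,$$

so $\bar p_j\ge(1-\delta-o(1))\eta$. By (2.13) and Theorem 5, $R_{n,k}\ge(1-\delta-o(1))n\eta$. Comparing this with (2.15) and letting $\delta\to0$, we obtain

$$\liminf_{i\to\infty}\rho_{n,k}\ge\frac1{1-v}.$$

The sum in the theorem equals $\int_0^1\ln^+(\rho_{\lfloor(N+1)^v\rfloor,k}/K)\,dv$. By Fatou's lemma, its lower limit along our values of $N$ is at least

$$\int_0^1\ln^+\frac1{K(1-v)}\,dv=\frac1K.$$

Theorem 3 and $\rho_{n,k}\le\rho_n$ complete the proof. ∎

**THEOREM 8.** *There is a prior $F$ such that, for every fixed $k\ge1$,*

$$\limsup_{n\to\infty}\rho_{n,k}\frac{\ln\ln n}{\ln n}=\limsup_{n\to\infty}\rho_n\frac{\ln\ln n}{\ln n}=1.$$

**PROOF.** Put $\tau_i=e^{i^2}$ for $i\ge1$, let $x_1=1$, and for $i\ge2$ let

$$\kappa_i=\frac{\tau_i-\tau_{i-1}}{i^2+i}>1,\qquad x_i=\frac{x_{i-1}}{\kappa_i}.$$

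Let $\xi$ take the value $x_i$ with probability $\omega_i$ proportional to $e^{-\tau_i}$. This prior satisfies the hypothesis of Theorem 5.

Take $n=\lceil i/(\omega_ix_i)\rceil$ and let $i\to\infty$. Since $\ln(1/x_i)=O(i^3)$, we have $\ln n\sim\tau_i$ and $\kappa_i\sim\ln n/\ln\ln n$. Lemma 2 with $u=(1+i^{-1/2})x_i$ gives

$$R_n+1\le nu+(1+\sqrt i)/\omega_i=(1+o(1))\,nx_i.\tag{2.17}$$

Put $Q_l=P(X\ge l,\ \xi\ge x_{i-1})$, and let $j$ be the least index with $Q_j\le\omega_i/\tau_i$. Then $j\ge1$. Since $\theta\ge e^{-1}$, we have $Q_j\ge Q_{j-1}/e$, and so

$$\frac{\omega_i}{e\tau_i}\le Q_j\le\frac{\omega_i}{\tau_i}.$$

By (2.12), $\omega_{i-1}e^{-jx_{i-1}}\le Q_j\le\omega_i$. Hence $jx_{i-1}\ge\tau_i-\tau_{i-1}$, that is, $jx_i\ge i^2+i$. The function $(1+x)^ke^{-x}$ decreases for $x\ge k$, so for large $i$ (2.12) gives

$$P_j-Q_j\le\omega_i(1+i+i^2)^ke^{-i^2-i}+\sum_{l>i}\omega_l=o(\omega_i/\tau_i).$$

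Thus $P_j\sim Q_j$. It follows that $\bar p_j\ge(1-o(1))x_{i-1}$ and $1/P_j\ge(1-o(1))\tau_i/\omega_i$. On the other hand, $nx_{i-1}\sim\tau_i/(i\omega_i)$. By (2.13) and Theorem 5,

$$R_{n,k}\ge(1-o(1))\,nx_{i-1}.$$

With (2.17) this gives $\rho_{n,k}\ge(1-o(1))\kappa_i$. Theorem 4 supplies the reverse inequality. ∎

## 3. Numerical evaluations

Table 1 is computed from the formula in Theorem 6. Each entry is the limiting factor by which an optimal strategy improves on the best $k$-censored strategy. The entries do not depend on $a$.

Table 1. The limiting ratio $C_k(b)$ for $beta(a,b)$ priors.

| | $b=1/2$ | $b=1$ | $b=2$ | $b=3$ | $b=10$ | $b=100$ | $b\to\infty$ |
|---|---|---|---|---|---|---|---|
| $k=1$ | 1.24 | 1.41 | 1.65 | 1.81 | 2.24 | 2.63 | $e$ |
| $k=2$ | 1.12 | 1.22 | 1.39 | 1.51 | 1.95 | 2.54 | $e$ |
| $k=5$ | 1.05 | 1.10 | 1.18 | 1.25 | 1.59 | 2.35 | $e$ |

For small $b$, observing a few more failures removes most of the loss. For very large $b$, a fixed number of further failures removes almost none of it.

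When $k=1$, the proof of Theorem 6 gives $R_{n,1}/n\sim(1+b)(cn)^{-1/(1+b)}$. The bound in Theorem 5 of Lin and Shiau (2000) is therefore exact, and no choice of parameters in their $m$-run or $N$-learning strategies improves on it asymptotically.

This bears on the gap between the estimated and simulated rates in their tables. For $beta(1,2)$, the constant in the proof of their Theorem 9 assigns the $m$-run strategy a rate of about $1.74\,n^{-1/3}$. Every 1-censored strategy has asymptotic rate at least $3(2n)^{-1/3}\approx2.38\,n^{-1/3}$, so that constant is not attainable. Their figures at $n=1000$ point the same way, with an estimate of 0.167 and a simulated value of 0.229.

Finally, we have used Theorem 1 rather than the benchmark in their tables because that benchmark, their Theorem 4, is not a lower bound for every prior. For $beta(a,1)$ it is asymptotic to $2/\sqrt{a(a+1)n}$. When $a<1$ this exceeds the rate $\sqrt{2/(an)}$, which is attainable by (1.1).
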